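\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\begin{document}

\title{The Exponent of Binary Polarization Kernels with Tree-Structured Subcodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The polarization decomposition of Qi and Wang describes the subcodes of Ar{\i}kan's transform by trees of serial and parallel combinations. We ask how fast a binary linear kernel can polarize if its subcodes have such trees. We prove that its exponent is at most $1/2$, whatever its size, and that equality characterizes Ar{\i}kan's transform up to permutations between stages and row operations that preserve the subcodes. We then allow each edge of the trees to carry $w$ bits, and show that the supremum $E^*(w)$ of the exponent satisfies $1/(8(w+2)^2)\leq 1-E^*(w)\leq 50w^{-1/6}$. Thus a width polynomial in $1/\delta$ is necessary and sufficient for exponent $1-\delta$, whereas kernels with nondecreasing partial distances need exponential width. The exact power of $w$ is left open. Sufficiency comes from a new family of kernels. For infinitely many sizes $L$, they have exponent $1-\mathcal{O}(1/\log L)$, which is the best possible order, and they can be processed exactly with a quasi-polynomial number of arithmetic operations.
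\end{abstract}

\section{Introduction}
Polar codes attain the symmetric capacity of binary-input memoryless channels (BMCs) under successive cancellation decoding \cite{arikan}. At block length $N$, their error probability behaves roughly as $2^{-\sqrt{N}}$ \cite{AT}. When the $2\times2$ kernel is replaced by an $L\times L$ matrix $G$, the power $1/2$ is replaced by an exponent $E(G)$, which is determined by the partial distances of $G$ \cite{KSU}. The exponent cannot exceed $1/2$ for binary matrices with $L<15$ \cite{KSU}, or for constructions based on one binary operation \cite{nasser}. Larger kernels, derived from chains of good codes, do exceed $1/2$ \cite{KSU,presman}, and their exponent can approach $1$.

The price is paid in kernel processing, that is, in computing the likelihoods of the subchannels. Direct summation is exponential in $L$, and $L$ must itself be exponential in $1/(1-E(G))$. Recursive trellis processing \cite{trifonov}, computer search \cite{trofimiuk} and convolutional structures \cite{ferris,morozov} reduce the cost for particular kernels. To our knowledge, these works give neither a general limit on the exponent of a cheaply processed kernel, nor a way to approach exponent $1$ at less than doubly exponential cost.

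Qi and Wang \cite{QW} recently wrote the subchannel capacities of Ar{\i}kan's transform in terms of polarization factors (PFs). A PF is the conditional entropy of one channel output given some others, when the input is drawn from a subcode spanned by the last rows of the generator matrix. They describe the relation among the corresponding bits by nested serial combinations (SCs) and parallel combinations (PCs), so that every PF has a tree. They also propose to extend this framework to larger kernels.

In this work, \textbf{we ask which exponents are compatible with such trees.} Codes with simple cycle-free realizations are known to have poor minimum distance \cite{ETV,kashyap2}, but this does not answer the question. The middle subcode of Ar{\i}kan's transform of size $L\geq4$ has minimum distance $2$, while its partial distance is $L/2$. The last subcode is a repetition code, with partial distance $L$. A useful bound must therefore couple all the subcodes. Our contributions, which concern binary linear kernels, are as follows.
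\begin{itemize}
\item If all subcodes of $G$ are built by SC and PC operations and direct sums, then $E(G)\leq1/2$. There is no restriction on the size, and different subcodes may use unrelated trees. We determine all cases of equality. They have the same subchannels as Ar{\i}kan's transform.
\item If every subcode has a tree whose edges carry at most $w$ bits, then $E(G)\leq1-1/(8(w+2)^2)$, again for every size. We call the least such $w$ the width of $G$.
\item For infinitely many $L$, we construct a kernel of size $L$ with width at most $\log^6L$ and exponent at least $1-30/\log L$. The result is asymptotic, and these kernels are too large for practical use.
\item Consequently, exponent $1-\delta$ is attainable with exact successive cancellation decoding in $2^{\mathcal{O}(\delta^{-6})}N\log N$ arithmetic operations. For kernels with nondecreasing partial distances, the usual normalization since \cite{KSU}, the trees need $2^{2^{\Omega(1/\delta)}}$ states.
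\end{itemize}

From \cite{QW} we take only the viewpoint of subcodes and trees. None of its formulas is used in the proofs.

Section \ref{sec2} defines the width and a quantity that is conserved along the chain of subcodes. Section \ref{sec3} proves the two upper bounds. Section \ref{sec4} constructs the new kernels and analyzes their complexity. Consequences are collected in section \ref{sec5}, and section \ref{sec6} lists what remains open.

\emph{Notations:} Logarithms are to base $2$ unless indicated. We write $x_a^b=(x_a,\ldots,x_b)$. Codes are binary and linear. For a set $A$ of coordinates, $A^c$ is its complement, and $x_A$ is the word that equals $x$ on $A$ and $0$ elsewhere. The projection of a code $\cC$ onto $A$ is $\cC|_A$, and $\cC_A$ is the subcode of words supported in $A$. A minor of a code is obtained by puncturing and shortening. The Euclidean norm and the spectral norm are both written $\|\cdot\|$.

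\section{Preliminary}\label{sec2}
\subsection{Polar code}
A kernel of size $L$ is an invertible binary $L\times L$ matrix $G$, used as $x_1^L=u_1^LG$. Let $g_1,\ldots,g_L$ be its rows. The $i$-th subcode $\cC(i)$ is the span of $g_i,\ldots,g_L$, and $\cC(L+1)=\{0\}$. The partial distance $D_i$ is the least weight in the $i$-th coset
\begin{equation}
\cC(i)\setminus\cC(i+1)=\{uG:u_1^{i-1}=0,\ u_i=1\}.
\end{equation}
For $L\geq2$, the exponent is
\begin{equation}\label{exponent}
E(G)=\frac{1}{L}\sum_{i=1}^{L}\log_LD_i.
\end{equation}

Its meaning is given by \cite[Theorem 14]{KSU}. Fix a symmetric discrete BMC with capacity in $(0,1)$ and a positive rate below capacity, and suppose $E(G)>0$. For large $N=L^n$, polar codes based on $G^{\otimes n}$ attain block error probability $2^{-N^\beta}$ under successive cancellation if $\beta<E(G)$, and they do not if $\beta>E(G)$.

Ar{\i}kan's transform is $F^{\otimes l}$ with $F=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. Two kernels are called equivalent if they have the same subcodes after one permutation of the columns. Equivalent kernels have the same partial distances, and the same subchannels up to relabeling of the outputs.

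\subsection{Basic definitions}
We use the operations of \cite{QW} in the following form. The \emph{PC operation} replaces a coordinate $x_j$ of a code by two copies of it. The \emph{SC operation} replaces $x_j$ by two coordinates $x',x''$, subject only to $x'\oplus x''=x_j$. In both cases one bit passes between the new pair and the rest of the code. The next definition allows more bits to pass.

\begin{definition}\label{def_width}
\textit{The state dimension of a code $\cC$ at a set $A$ is
\begin{align}\label{state}
\sigma(A)&=\dim\cC|_A-\dim\cC_A\nonumber\\
&=\dim\cC-\dim\cC_A-\dim\cC_{A^c}.
\end{align}
The code has width at most $w$ if its coordinates are the leaves of a tree with degrees at most $3$, such that $\sigma(A)\leq w$ whenever $A$ is the set of leaves on one side of an edge. The width $w(G)$ of a kernel is the largest width of its subcodes.}
\end{definition}

\textbf{Remark 1:} The number $\sigma(A)=\sigma(A^c)$ is the dimension of the state space in the minimal tree realization \cite{forney,kashyap1}. By \eqref{state}, it is the codimension in $\cC$ of the subspace $\{x\in\cC:x_A\in\cC\}$. Up to a conventional additive constant, the width is the branchwidth of the associated matroid \cite{oxley}.

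\begin{property}\label{prop_width}
\textit{The width has the following properties.
\begin{enumerate}
\item It does not increase when a minor is taken.
\item SC operations, PC operations and direct sums preserve the class of codes of width at most $1$.
\item A code of length $6$ with minimum distance $3$ and dual distance $3$ has width at least $2$.
\end{enumerate}}
\end{property}
\begin{IEEEproof}
See appendix \ref{appA}.
\end{IEEEproof}

Hence every code built from codes of length one by these three operations has width at most $1$.

\begin{definition}\label{def_arikan}
\textit{The kernel $[1]$ is of Ar{\i}kan type. A kernel of size $2\ell$ is of Ar{\i}kan type if it is equivalent to
\begin{equation}\label{plotkin}
\begin{bmatrix}G'&0\\G''&G''\end{bmatrix},
\end{equation}
where $G'$ and $G''$ are kernels of Ar{\i}kan type and size $\ell$.}
\end{definition}

\textbf{Remark 2:} The matrix \eqref{plotkin} applies $G'$ to $\ell$ copies of the channel $W^-$ of \cite{arikan}, and $G''$ to $\ell$ copies of $W^+$. By induction, a kernel of Ar{\i}kan type has size $2^l$ and has the same subchannels as $F^{\otimes l}$ on every BMC.

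An information set of a code is a set of coordinates onto which it projects bijectively. Counting these sets gives the quantity that couples the subcodes.

\begin{definition}\label{def_kappa}
\textit{Let $\cI(i)$ be the family of information sets of $\cC(i)$, and let $N_i=|\cI(i)|$. The conductance of the $i$-th subchannel is $\kappa_i=N_i/N_{i+1}$.}
\end{definition}

\begin{property}\label{prop_kappa}
\textit{Every kernel satisfies
\begin{equation}\label{conservation}
\prod_{i=1}^{L}\kappa_i=1.
\end{equation}
Moreover, each $S\in\cI(i+1)$ is contained in at least $D_i$ members of $\cI(i)$. In particular, $D_i\leq i$.}
\end{property}
\begin{IEEEproof}
The product telescopes, and $N_1=N_{L+1}=1$. Exactly one nonzero word of $\cC(i)$ vanishes on $S$, and it lies in the $i$-th coset. Adding any coordinate of its support to $S$ gives an information set of $\cC(i)$. There are only $i$ coordinates outside $S$.
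\end{IEEEproof}

Since $L!\leq L^L2^{-L/2}$ for $L\geq2$, every kernel obeys
\begin{equation}\label{singleton}
1-E(G)\geq\frac{1}{2\log L}.
\end{equation}

\begin{example}
\textit{For $F^{\otimes2}$ we have $(N_1,\ldots,N_5)=(1,4,4,4,1)$. The conductances are $(1/4,1,1,4)$ and the partial distances are $(1,2,2,4)$. Thus $D_i^2=L\kappa_i$ for every $i$.}
\end{example}

\section{Exponent of tree-structured kernels}\label{sec3}
Both bounds in this section have the same form. We bound $D_i/\sqrt{\kappa_i}$ for each subchannel, and then remove the conductances by \eqref{conservation}.

\subsection{Serial and parallel combinations}
The $i$-th \emph{extended subcode} records the input bit in an extra coordinate with index $0$:
\begin{equation}
\hat{\cC}(i)=\{(u_i,uG):u_1^{i-1}=0\}.
\end{equation}
Puncturing it at $0$ gives $\cC(i)$, and shortening it at $0$ gives $\cC(i+1)$.

A code is \emph{regular} if it has a generator matrix that is the reduction modulo $2$ of a totally unimodular matrix, that is, a real matrix whose square submatrices all have determinant $0$ or $\pm1$. We use two classical results.
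\begin{itemize}
\item A binary code is regular if and only if it has neither the $[7,4,3]$ Hamming code nor the $[7,3,4]$ simplex code as a minor, up to the order of coordinates \cite{tutte,oxley}.
\item A nonzero vector in a real subspace is called elementary if its support is minimal. Every vector $z$ of the subspace is a sum of elementary vectors, each of which has the same sign as $z$ at every coordinate of its own support \cite{rockafellar}.
\end{itemize}

\begin{theorem}\label{thm1}
\textit{Let $G$ be a kernel of size $L$ whose extended subcodes are all regular. This holds in particular if $w(G)\leq1$. Then
\begin{equation}\label{hadamard}
\prod_{i=1}^{L}D_i\leq L^{L/2},
\end{equation}
which means $E(G)\leq1/2$ when $L\geq2$. Equality holds if and only if $G$ is of Ar{\i}kan type. Every kernel of Ar{\i}kan type has width at most $1$.}
\end{theorem}

\begin{IEEEproof}
Steps 2 and 3 adapt Kirchhoff's formula and the extremal length inequality for electrical networks \cite{duffin}. Steps 4 and 5 treat equality.

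\textbf{Step 1: Width one implies regularity.}

Suppose that $\hat{\cC}(i)$ has a Hamming or simplex minor. Shortening the Hamming code, or puncturing the simplex code, at any one coordinate gives a code of length $6$ with distance $3$ and dual distance $3$. We do this at coordinate $0$ if that coordinate is still present, and at an arbitrary coordinate otherwise. The resulting code does not contain coordinate $0$. Operations on distinct coordinates commute, so it is a minor of $\cC(i)$ or of $\cC(i+1)$. Property \ref{prop_width} gives $w(G)\geq2$.

\textbf{Step 2: A real vector of energy $\kappa_i$.}

Fix $i$ and put $k=L-i+1$. Let $M=[m_0,M']$ be a totally unimodular $k\times(L+1)$ matrix that reduces to a generator matrix of $\hat{\cC}(i)$. A set of $k$ columns has determinant $\pm1$ if it is an information set, and determinant $0$ otherwise. The information sets of $\hat{\cC}(i)$ are the members of $\cI(i)$ and the sets $\{0\}\cup S$ with $S\in\cI(i+1)$. For $Q=M'M'^{\top}$, the Cauchy--Binet formula gives
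\begin{equation}
\det Q=N_i,\qquad\det(Q+m_0m_0^\top)=N_i+N_{i+1}.
\end{equation}
The ratio of these determinants is $1+m_0^\top Q^{-1}m_0$, so $m_0^\top Q^{-1}m_0=1/\kappa_i$. The vector $z=\kappa_im_0^\top Q^{-1}M$ lies in the real row space of $M$ and satisfies
\begin{equation}\label{energy}
z_0=1,\qquad\sum_{j=1}^{L}z_j^2=\kappa_i.
\end{equation}

\textbf{Step 3: Comparison with the partial distance.}

Consider an elementary vector of the row space. By minimality of its support, the columns on which it vanishes have rank $k-1$. Take $k-1$ independent ones and one column from its support. They form a submatrix $M_B$ with determinant $\pm1$, and the vector is a multiple of a row of $M_B^{-1}M$. That row has entries in $\{0,\pm1\}$ by Cramer's rule. It is also an integer combination of the rows of $M$, so it reduces to a word of $\hat{\cC}(i)$.

We can therefore write $z=\sum_c\alpha_cc$ with $\alpha_c>0$, where each $c$ is such a $\{0,\pm1\}$-vector and agrees in sign with $z$ on its support. Then $c_0\in\{0,1\}$, and the coefficients of the vectors with $c_0=1$ sum to $1$. For these vectors, $c_1^L$ reduces to a word of the $i$-th coset. Since no cancellation occurs,
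\begin{equation}\label{chain}
D_i\leq\sum_c\alpha_c\sum_{j=1}^{L}|c_j|=\sum_{j=1}^{L}|z_j|\leq\sqrt{L\kappa_i}.
\end{equation}
The last step is the Cauchy--Schwarz inequality with \eqref{energy}. Multiplying over $i$ and using \eqref{conservation} proves \eqref{hadamard}.

\textbf{Step 4: Equality forces a pairing of the coordinates.}

Assume equality in \eqref{hadamard}, with $L\geq2$. Then both inequalities in \eqref{chain} are tight for every $i$. The second shows that no $z_j$ vanishes. The first shows that every $c$ has $c_0=1$ and exactly $D_i$ other nonzero entries. Hence
\begin{itemize}
\item[$(*)$] for each $i$, the supports of the minimum-weight words of the $i$-th coset cover all coordinates.
\end{itemize}

As $D_1=1$, no unit vector belongs to the hyperplane $\cC(2)$. Thus $\cC(2)$ is the even-weight code. Let $p\geq2$ be the largest index such that $\cC(p)$ contains a word of weight $2$. All such words lie in the $p$-th coset, and $D_p=2$. Two of them cannot overlap, because their sum would be a word of weight $2$ in $\cC(p+1)$. By $(*)$, their supports partition the coordinates into $\ell=L/2$ pairs. We call them the pair words.

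We claim that the pair words span $\cC(p)$. Otherwise, choose $y\in\cC(p)$ so that the set $J$ of pairs on which $y$ is not constant is nonempty and minimal. After adding pair words, $y$ vanishes outside these pairs and has weight $|J|$. This weight is even, and it is not $2$ because $y$ is not a pair word. So $|J|\geq4$. After adding one pair word from $J$ if necessary, we also have $y\in\cC(p+1)$.

Shorten $\hat{\cC}(p)$ on all pairs outside $J$. By minimality of $J$, what remains is spanned by $(0,y)$ and by the pair words of $J$, each with a $1$ in coordinate $0$. In all but three pairs of $J$, shorten at the coordinate where $y$ is $0$ and puncture the other one. Up to the order of coordinates, the result is generated by
\begin{equation}
\begin{bmatrix}
1&1&1&0&0&0&0\\
1&0&0&1&1&0&0\\
1&0&0&0&0&1&1\\
0&1&0&1&0&1&0
\end{bmatrix}.
\end{equation}
This is the Hamming code, which contradicts regularity. The claim follows, and so $p=\ell+1$.

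\textbf{Step 5: Induction on the size.}

Order the coordinates so that the pairs are $\{j,j+\ell\}$. The last $\ell$ rows of $G$ then have the form $[G'',G'']$ with $G''$ invertible. Adding combinations of them to the first $\ell$ rows preserves the subcodes and brings $G$ to the form \eqref{plotkin}.

For any kernel of this form and $1\leq i\leq\ell$,
\begin{align}
\cC(i)&=\{(a\oplus b,b):a\in\cC'(i),\ b\in\{0,1\}^\ell\},\label{sub1}\\
\cC(\ell+i)&=\{(b,b):b\in\cC''(i)\},\label{sub2}
\end{align}
where primes refer to $G'$ and $G''$. Hence $D_i=D_i'$ and $D_{\ell+i}=2D_i''$, and
\begin{equation}\label{product}
\prod_{i=1}^{L}D_i=2^\ell\prod_{i=1}^{\ell}D_i'\prod_{i=1}^{\ell}D_i''.
\end{equation}
The extended subcodes of $G'$ and $G''$ arise from those of $G$ by shortening and by puncturing the last $\ell$ coordinates, respectively. They are therefore regular. Since $L^{L/2}=2^\ell\ell^{\ell/2}\ell^{\ell/2}$, both $G'$ and $G''$ attain equality in \eqref{hadamard}. By induction they are of Ar{\i}kan type, and so is $G$.

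Conversely, \eqref{product} shows by induction that kernels of Ar{\i}kan type attain equality. The codes \eqref{sub1} and \eqref{sub2} are obtained by applying an SC operation or a PC operation to every coordinate. Thus these kernels have width at most $1$.
\end{IEEEproof}

\subsection{Trees with wider edges}
For $w\geq2$, the subcodes need not have a real representation, and the electrical argument is unavailable. The identity \eqref{conservation} still holds. We combine it with a spectral bound in the style of Khrapchenko's method for formula size \cite{koutsoupias}.

\begin{theorem}\label{thm2}
\textit{Let $w\geq1$. Every kernel of size $L\geq2$ and width at most $w$ satisfies
\begin{equation}
E(G)\leq1-\frac{1}{8(w+2)^2}.
\end{equation}}
\end{theorem}

\begin{IEEEproof}
Put $\eta=1/(8(w+2)^2)$. Fix $i$ and a tree of width at most $w$ for $\cC(i)$.

\textbf{Step 1: Reduction to a spectral norm.}

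Let $\cF=\cI(i)\cup\cI(i+1)$. For a set $A$ of coordinates, let $\cF_A=\{S\cap A:S\in\cF\}$. Define a matrix $U_A$ with rows and columns indexed by $\cF_A$. Its entry at $(S',S)$ is $1$ if $S'$ is obtained from $S$ by adding one element, and $0$ otherwise. Put $\nu(A)=\|U_A\|$.

By property \ref{prop_kappa}, at least $D_iN_{i+1}$ pairs $(S',S)\in\cI(i)\times\cI(i+1)$ satisfy $S\subset S'$. Evaluating the matrix on the indicator vectors of these two families gives
\begin{equation}
D_iN_{i+1}\leq\nu(\{1,\ldots,L\})\sqrt{N_iN_{i+1}}.
\end{equation}
It suffices to prove $\nu(\{1,\ldots,L\})\leq L^{1-\eta}$. Then $D_i\leq L^{1-\eta}\sqrt{\kappa_i}$, and \eqref{conservation} gives the theorem.

\textbf{Step 2: Merging two sets.}

Let $A$ be the disjoint union of $A_1$ and $A_2$, and write $\nu_j=\nu(A_j)$. The matrix $U_A$ is a principal submatrix of $V=U_{A_1}\otimes I+I\otimes U_{A_2}$. Hence
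\begin{equation}\label{triangle}
\nu(A)\leq\nu_1+\nu_2.
\end{equation}

Now suppose that the sizes of the sets in $\cF_{A_1}$ lie among $p$ consecutive integers. Split a unit vector $f$ on $\cF_{A_1}\times\cF_{A_2}$ into $p$ parts according to the size of the first set, and let $a_1,\ldots,a_p$ be their norms. The $k$-th part of $Vf$ has norm at most $\nu_1a_{k-1}+\nu_2a_k$, where $a_0=0$. The largest eigenvalue of a path on $p$ vertices is $2\cos(\pi/(p+1))$, so $\sum_ka_{k-1}a_k\leq\cos(\pi/(p+1))$. Therefore
\begin{equation}\label{cosine}
\nu(A)^2\leq\nu_1^2+\nu_2^2+2\nu_1\nu_2\cos\frac{\pi}{p+1}.
\end{equation}
The same cosine appears in the bound of \cite{HdlH} for nilpotent operators.

\textbf{Step 3: Balanced splitting of the tree.}

Call a set of coordinates a \emph{piece} if it consists of the coordinates in a connected subtree that is joined to the rest of the tree by at most two edges. The set of all coordinates is a piece.

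For $S\in\cI(i)$ and any set $B$, we have
\begin{equation}
\dim\cC(i)_B\leq|S\cap B|\leq\dim\cC(i)|_B.
\end{equation}
If $B$ is one side of an edge, the two ends differ by at most $w$. The complement of a piece $A$ is a disjoint union of at most two such sides. Thus $|S\cap A|$ lies among $2w+1$ consecutive integers for $S\in\cI(i)$. Each member of $\cI(i+1)$ is a member of $\cI(i)$ with one element removed. So the sizes in $\cF_A$ lie among $2w+2$ consecutive integers.

The following splitting is standard in the balancing of tree decompositions \cite{bodlaender}. Let $A$ be a piece with $n\geq2$ coordinates. Some edge of its subtree splits $A$ into sets $A_1,A_2$ with sizes in $[n/3,2n/3]$. Otherwise, orienting every edge toward its larger side produces a vertex all of whose branches have fewer than $n/3$ coordinates. This is impossible when the degrees are at most $3$ and $n\geq2$.

The numbers of boundary edges of the two new subtrees are positive and sum to at most $4$. Hence one of the sets, say $A_1$, is a piece. If the other subtree has three boundary edges, delete the vertex at which the paths between them meet. This vertex has degree $3$, so it is not a coordinate. Each remaining component has at most two boundary edges. In all cases, $A_2$ is a disjoint union of at most three pieces.

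\textbf{Step 4: Induction over pieces.}

We prove $\nu(A)\leq n^{1-\eta}$ for every piece of size $n$. This is clear for $n\leq1$. For $n\geq2$, split $A$ as in step 3. The induction hypothesis, \eqref{triangle} and concavity give
\begin{equation}
\nu_j\leq y_j\triangleq3^\eta|A_j|^{1-\eta},\qquad y_1+y_2\leq6^\eta n^{1-\eta}.
\end{equation}
Since $y_1/y_2\in[1/2,2]$, we have $2y_1y_2\geq\frac49(y_1+y_2)^2$. Apply \eqref{cosine} with $p=2w+2$, and put $\phi=\pi/(2w+3)$. Its right side increases with $\nu_1$ and $\nu_2$, so
\begin{equation}\label{induct}
\nu(A)^2\leq6^{2\eta}\Big(1-\frac49(1-\cos\phi)\Big)n^{2(1-\eta)}.
\end{equation}
As $\phi\leq\pi/5$, we have $1-\cos\phi\geq0.48\phi^2$. Consequently,
\begin{equation}
\frac49(1-\cos\phi)\geq\frac{1}{2(w+2)^2}=4\eta\geq2\eta\ln6.
\end{equation}
The factor in front of $n^{2(1-\eta)}$ in \eqref{induct} is thus at most $1$.
\end{IEEEproof}

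\section{Staggered kernels and their trees}\label{sec4}
Theorem \ref{thm2} leaves room for kernels whose width is far smaller than their size and whose partial distances are mostly linear. We now construct them.

In a Kronecker power of a fixed kernel, each level multiplies the geometric mean of $D_i/L$ by a constant smaller than $1$. We replace this loss by a small additive one. To do so, we interleave $t$ small transforms so that they are always at $t$ evenly spaced stages of successive cancellation. The small transforms are Reed--Solomon matrices, whose use as kernels is studied in \cite{mori}. Shifted copies of polar blocks were used for a different purpose, universality, in \cite{HU}.

\subsection{Constructing the kernel}
Fix an integer $m\geq5$, and put
\begin{equation}\label{parameters}
t=2^m,\quad K=\big\lfloor\sqrt{t/m}\big\rfloor,\quad L=2mt^{K+3}.
\end{equation}
Then $K\geq2$. Let $q=t^2$, and identify $\mathbb{F}_q$ with $\{0,1\}^{2m}$ by a linear bijection. We need two components.

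The first is a Gilbert--Varshamov kernel $P$ of size $b=2mt^2$, as in \cite{KSU}. Choose its rows from last to first, each at maximum distance from the span of the later rows. Its $j$-th partial distance $d_j$ is then the covering radius of a code of codimension $j$, so $\sum_{e\leq d_j}\binom{b}{e}\geq2^j$. If $d_j\leq b/2$, the binary entropy function satisfies $j/b\leq h_2(d_j/b)\leq2\sqrt{d_j/b}$. Thus $d_j\geq j^2/(4b)$, and this also holds if $d_j>b/2$. It follows that
\begin{equation}\label{GV}
v\neq0,\ v_1^j=0\quad\Longrightarrow\quad\mathrm{wt}(vP)\geq\frac{j^2}{4b}.
\end{equation}

The second is a \emph{gate}, which maps $z=(z_\alpha)_{\alpha\in\mathbb{F}_q}\in\mathbb{F}_q^q$ to
\begin{equation}\label{gate}
S_r=\sum_{\alpha\in\mathbb{F}_q}z_\alpha\alpha^r,\qquad0\leq r<t^2,
\end{equation}
where $0^0=1$. By the Vandermonde determinant, a gate is invertible, and
\begin{equation}\label{MDS}
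z\neq0,\ S_0=\cdots=S_{r-1}=0\quad\Longrightarrow\quad\mathrm{wt}(z)>r.
\end{equation}

Algorithm \ref{alg} maps a word $x$ to a word $u$ through a hierarchy of arrays over $\mathbb{F}_q$. There are $t^{K-k}$ arrays of level $k$. Each has $t$ rows and $n_k=t^{k+2}$ columns, both numbered from $0$.

\begin{algorithm}[!ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Inverse of the staggered kernel}\label{alg}
\begin{algorithmic}[1]
\Require $x\in\{0,1\}^L$.
\Ensure $u\in\{0,1\}^L$.
\State Cut $x$ into $t^{K+1}$ blocks of $b$ bits, and multiply each block by $P^{-1}$.
\State Read each result, in order, as a row of $t^2$ symbols. Group the rows into $t^K$ arrays of level $0$.
\For{$k=1:K$}
\State Group the arrays of level $k-1$ into sets of $t$. Each set forms the children of one array of level $k$.
\For{each array of level $k$ and each $0\leq\tau<n_{k-1}$}
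\State Feed the $t^2$ symbols in column $\tau$ of its children to a gate, called gate $\tau$.
\State Write each output $S_r$ in row $\tau\bmod t$ and column $(t\tau+r)\bmod n_k$.
\EndFor
\EndFor
\State Read the bits of the level-$K$ array, column by column, as $u$.
\end{algorithmic}
\end{algorithm}

Row $a$ of a new array is filled by the gates $a,a+t,a+2t,\ldots$. They occupy consecutive intervals of length $t^2$, beginning at column $ta$ and wrapping around at the end. Every cell is written exactly once. Hence $x\mapsto u$ is a binary linear bijection, and we define the \emph{staggered kernel} $G$ by $x=uG$. An output that wraps around lands in a column smaller than $t^2$.

\subsection{Exponent and width}
\begin{theorem}\label{thm3}
\textit{For every $m\geq5$, the staggered kernel has size $L$ with $\sqrt{m2^m}\leq\log L\leq3\sqrt{m2^m}$, and
\begin{equation}
E(G)\geq1-\frac{30}{\log L},\qquad w(G)\leq(m2^m)^3\leq\log^6L.
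\end{equation}}
\end{theorem}

\begin{IEEEproof}
From \eqref{parameters} and $K\geq2$,
\begin{equation}\label{size}
\sqrt{mt}\leq(K+1)m\leq\log L\leq(K+4)m\leq3Km,
\end{equation}
which gives the bounds on $L$.

Fix an index $i$. Suppose that $u_i$ lies in column $T$ of the top array and is a bit of the output $S_r$ of its gate. Put
\begin{equation}
\rho=T/n_K,\qquad\theta=(r+1)/t^2.
\end{equation}
Steps 1--3 prove that
\begin{equation}\label{distance}
D_i\geq\frac{\theta\rho^2}{32}L\quad\text{if }\rho\geq\frac4t\text{ and }\theta\geq\frac{4K}{t}.
\end{equation}
In these steps we assume the two conditions, and $x$ is any word of the $i$-th coset.

\textbf{Step 1: Columns that must vanish.}

Define $T_K=T$ and $T_{k-1}=\lfloor T_k/t\rfloor-t+1$. Since $T_{k-1}\geq T_k/t-t$, downward induction gives $T_k\geq\rho n_k-2t$. Using $\rho\geq4/t$, we obtain
\begin{equation}\label{Tk}
T_k\geq\rho n_k/2\geq2t^{k+1}.
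\end{equation}

Every array of level $k$ vanishes in the columns smaller than $T_k$. This holds at level $K$ because $u_1^{i-1}=0$. Suppose it holds at level $k$, and let $\tau<T_{k-1}$. Then $t\tau+t^2\leq T_k$, so all outputs of gate $\tau$ vanish. Its inputs vanish as well, which proves the statement at level $k-1$.

\textbf{Step 2: The loss per level is additive.}

For an array $X$ of level $k$, let $v(X)$ be the number of rows that have a nonzero entry in a column from $[T_k,T_k+t]$. We claim that for $k\geq1$,
\begin{equation}\label{additive}
\frac1t\sum_{X'\text{ child of }X}v(X')\geq v(X)-2.
\end{equation}

Write $v=v(X)$ and assume $v\geq3$. By \eqref{Tk}, the entries in these columns have not wrapped around. Each nonzero one therefore comes from a nonzero gate $\tau$ with
\begin{equation}
T_{k-1}\leq\tau\leq\lfloor T_k/t\rfloor+1=T_{k-1}+t,
\end{equation}
where the lower bound is from step 1. Different rows come from different gates. Thus there are at least $v$ such gates, and the earliest one has $\tau\leq\lfloor T_k/t\rfloor+2-v$.

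The first $t(v-2)$ outputs of this gate lie in columns smaller than $T_k$, so they vanish. By \eqref{MDS}, the gate has more than $t(v-2)$ nonzero inputs. These lie in distinct rows of the children, in the column $\tau\in[T_{k-1},T_{k-1}+t]$. This proves \eqref{additive}.

\textbf{Step 3: The partial distance.}

The gate $\tau$ that produces $u_i$ is nonzero, and $T=t\tau+r$ by \eqref{Tk}. Its outputs $S_0,\ldots,S_{r-1}$ lie in earlier columns and vanish. So it has at least $r+1$ nonzero inputs, and again $\tau\in[T_{K-1},T_{K-1}+t]$. The average of $v$ over the $t$ arrays of level $K-1$ is thus at least $\theta t$. By \eqref{additive}, the average at level $0$ is at least $\theta t-2K\geq\theta t/2$.

Hence at least a fraction $\theta/2$ of all level-$0$ rows are nonzero. Each begins with $2mT_0\geq\rho b/2$ zero bits. By \eqref{GV}, the corresponding block of $x$ has weight at least $\rho^2b/16$. This proves \eqref{distance}.

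\textbf{Step 4: The exponent.}

Let $i$ be uniformly distributed. Then $T$ is uniform on $\{0,\ldots,n_K-1\}$ and $r$ is uniform on $\{0,\ldots,t^2-1\}$. The conditions in \eqref{distance} fail with probability at most $4(K+1)/t\leq6K/t$, and in that case we use $D_i\geq1$. Since $n!\geq(n/e)^n$, the mean of $\log(1/\theta)$ is at most $\log e$. The same holds for $\log(1/\rho)$ when the term $\rho=0$ is omitted. Therefore
\begin{align}
(1-E(G))\log L&=\frac1L\sum_{i=1}^{L}\log\frac{L}{D_i}\nonumber\\
&\leq5+3\log e+\frac{6K}{t}\log L.
\end{align}
By \eqref{size}, the last term is at most $18K^2m/t\leq18$. The total is smaller than $30$.

\textbf{Step 5: Only a few columns carry the state.}

Now let $i$ be arbitrary. View the columns of level $k$ as points on a circle of length $n_k$, and mark the points $0$ and $\rho n_k$. Call a column \emph{active} if it is within distance $2t$ of a mark. Any other column is \emph{frozen} if it lies in $(0,\rho n_k)$, and \emph{free} if it lies in $(\rho n_k,n_k)$.

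Multiplication by $t$ sends the circle of level $k-1$ and its marks to those of level $k$. If column $\tau$ is not active, then $t\tau$ is farther than $2t^2$ from the marks. The outputs of gate $\tau$ then lie in the same arc as $t\tau$, farther than $t^2\geq2t$ from the marks. So a gate with frozen inputs writes only to frozen columns, and a gate with free inputs writes only to free columns. This has two consequences.
\begin{enumerate}
\item If $x\in\cC(i)$, then all arrays vanish on their frozen columns. This holds at the top, and it passes downward because gates are invertible.
\item If all arrays of some level are supported on free columns, then $x\in\cC(i)$. Indeed, the property passes upward, and the free columns at the top are larger than $T$.
\end{enumerate}

\textbf{Step 6: The width.}

Join the coordinates of each level-$0$ array by a binary tree. Join the $t$ children of every other array by a binary tree as well. Let $A$ be the set of coordinates below an edge of the resulting tree. If $A$ lies within one level-$0$ array, then $\sigma(A)\leq|A|\leq2mt^3$.

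Otherwise, $A$ consists of the coordinates of at most $t$ arrays of the same level. Each has $t$ rows and at most $8t+2\leq9t$ active columns. Their active entries contain at most $18mt^3$ bits in total, and these bits are linear functions of $x$.

Suppose that $x\in\cC(i)$ and that these bits vanish. Replacing $x$ by $x_A$ leaves those arrays unchanged and makes all other arrays of their level zero. By the first consequence in step 5, the whole level is then supported on free columns. By the second, $x_A\in\cC(i)$. Remark 1 now gives $\sigma(A)\leq18mt^3\leq(mt)^3$. By \eqref{size}, this is at most $\log^6L$.
\end{IEEEproof}

\textbf{Remark 3:} By \eqref{singleton}, the gap $1-E(G)$ is within a constant factor of the smallest possible gap for kernels of the same size.

\subsection{Complexity analysis}\label{sec_complexity}
To process the $i$-th input of a kernel, the decoder sums a product $\prod_jp_j(x_j)$ of likelihoods over two cosets of $\cC=\cC(i+1)$. After relabeling the arguments of the $p_j$, each is a sum over $\cC$ itself.

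Such a sum is computed by the sum-product algorithm on the tree of $\cC$ \cite{forney,kashyap1}, as in \cite{trifonov}. Root the tree so that every vertex has at most two children. For the set $A$ below an edge, keep one partial sum for each coset of $\cC_A$ in $\cC|_A$. There are at most $2^w$ of them. If $A=A_1\cup A_2$ at a vertex, each coset for $A$ is a disjoint union of products of cosets for $A_1$ and $A_2$. At most $4^w$ products are therefore needed.

With tables that depend only on $G$, all $L$ inputs are processed exactly in $\mathcal{O}(4^wL^2)$ arithmetic operations. For the staggered kernel, this is $2^{\mathcal{O}(\log^6L)}$. The transform $G^{\otimes n}$ of length $N=L^n$ contains $nN/L$ copies of the kernel, so successive cancellation decoding takes
\begin{equation}\label{cost}
\mathcal{O}(4^{w(G)}LN\log N)
\end{equation}
arithmetic operations.

\section{Applications}\label{sec5}
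\subsection{Theoretical insights}
The first consequence limits any extension of the SC and PC trees of \cite{QW} to other kernels.

\begin{corollary}\label{cor1}
\textit{Let $G$ be a kernel with $E(G)\geq1/2$ that is not of Ar{\i}kan type. Then some subcode of $G$ has a $[6,3,3]$ minor, and it cannot be built from codes of length one by SC operations, PC operations and direct sums.}
\end{corollary}
\begin{IEEEproof}
By theorem \ref{thm1}, some extended subcode is not regular. Apply step 1 of its proof and property \ref{prop_width}.
\end{IEEEproof}

The $[6,3,3]$ code is the cycle code of the complete graph on four vertices, which is the Wheatstone bridge. Thus every binary linear kernel that improves on Ar{\i}kan's exponent contains a bridge. The second consequence describes what wider trees gain.

\begin{corollary}\label{cor2}
\textit{Let $E^*(w)$ be the supremum of $E(G)$ over the kernels of all sizes $L\geq2$ with width at most $w$. Then $E^*(1)=1/2$, and for every $w\geq1$,
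\begin{equation}\label{tradeoff}
\frac{1}{8(w+2)^2}\leq1-E^*(w)\leq\frac{50}{w^{1/6}}.
\end{equation}}
\end{corollary}
\begin{IEEEproof}
Theorems \ref{thm1} and \ref{thm2} give everything but the last inequality, which is trivial for $w<160^3$. For larger $w$, take the largest $m\geq5$ with $(m2^m)^3\leq w$. Then $2.4\,m2^m>w^{1/3}$, and theorem \ref{thm3} gives $1-E^*(w)\leq30/\sqrt{m2^m}\leq50w^{-1/6}$.
\end{IEEEproof}

\subsection{Polar code construction}
\begin{corollary}\label{cor3}
\textit{For every $0<\delta<1/2$, there is a binary kernel with exponent at least $1-\delta$ whose polar codes of length $N$ admit exact successive cancellation decoding in $2^{\mathcal{O}(\delta^{-6})}N\log N$ arithmetic operations.}
\end{corollary}
\begin{IEEEproof}
Take the smallest $m\geq5$ with $\sqrt{m2^m}\geq30/\delta$. Then $\log L=\mathcal{O}(1/\delta)$. Apply theorem \ref{thm3} and \eqref{cost}.
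\end{IEEEproof}

This statement concerns polar codes without an outer code. Concatenation is another way to improve the error decay \cite{bakshi}.

When only the exponent is to be maximized, the partial distances may be assumed nondecreasing \cite[Corollary 19]{KSU}. The next property shows that this normalization increases the required width exponentially. Its proof uses the cutting argument of \cite{LV,kashyap2}.

\begin{property}\label{prop_sorted}
\textit{Let $0<\delta\leq1/4$. If a kernel satisfies $D_1\leq\cdots\leq D_L$ and $E(G)\geq1-\delta$, then $w(G)\geq2^{1/(2\delta)-3}$.}
\end{property}
\begin{IEEEproof}
See appendix \ref{appB}.
\end{IEEEproof}

For such kernels, the algorithm of section \ref{sec_complexity} has doubly exponentially many states on some edge, whichever trees are chosen. The staggered kernel avoids this because it does not require its subcodes to have large minimum distance.

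\section{Discussions}\label{sec6}
\subsection{Conclusion}
We have related the exponent of a binary linear kernel to the trees of its subcodes. With serial and parallel combinations alone, Ar{\i}kan's transform is optimal among kernels of all sizes, and it is essentially the only optimum. Every fixed width keeps the exponent away from $1$. Both facts follow by comparing partial distances with a ratio of information-set counts whose product is $1$. In the other direction, staggered Reed--Solomon gates reach exponent $1-\delta$ with width polynomial in $1/\delta$.

\subsection{Future works}
The two sides of \eqref{tradeoff} do not match. They show that the least width for exponent $1-\delta$ lies between $\Omega(\delta^{-1/2})$ and $\mathcal{O}(\delta^{-6})$. Width $\mathcal{O}(\log L)$ together with exponent $1-\mathcal{O}(1/\log L)$ would give polynomial-time kernel processing, and our bounds do not exclude it. The value of $E^*(2)$ is also unknown.

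We have not optimized the constants in theorem \ref{thm3}. It remains to be seen whether staggering is useful at moderate sizes. Finally, theorem \ref{thm2} and property \ref{prop_sorted} constrain exact processing on trees. They do not bound the cost of approximate or algebraic methods.

\appendices
\section{Proof of property \ref{prop_width}}\label{appA}
Let $j$ be the coordinate on which an operation acts. Since $\sigma(A)=\sigma(A^c)$, we may evaluate each edge on the side $A$ that does not contain $j$.

Puncturing at $j$ preserves $\cC|_A$ and can only enlarge $\cC_A$. Shortening at $j$ preserves $\cC_A$ and can only reduce $\cC|_A$. In both cases $\sigma(A)$ does not increase. Pruning the leaf $j$ from the tree proves the first statement.

For an SC or PC operation, attach the two new coordinates as leaves to the old leaf $j$. Both $\cC|_A$ and $\cC_A$ are unchanged on the old edges, and a single coordinate has state dimension at most $1$. For a direct sum, subdivide one edge in each tree and join the two new vertices. If a summand has length one, use its only vertex. The joining edge has state dimension $0$, and the other edges keep their values. This proves the second statement.

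A tree with six leaves and degrees at most $3$ has an edge with exactly two leaves on one side $A$. Minimum distance $3$ gives $\dim\cC_A=0$, and dual distance $3$ gives $\dim\cC|_A=2$. Hence $\sigma(A)=2$, which proves the third statement.

\section{Proof of property \ref{prop_sorted}}\label{appB}
By \eqref{singleton}, we have $\log L\geq1/(2\delta)$. Let $i=\lceil L/2\rceil$ and $\cC=\cC(i)$. This code has dimension at least $L/2$ and minimum distance $d=\min_{j\geq i}D_j=D_i$. At least half of the partial distances are at most $d$, so $E(G)\leq(1+\log_Ld)/2$. Hence
\begin{equation}\label{dlarge}
d\geq L^{1-2\delta}\geq2^{1/(2\delta)-1}\geq2.
\end{equation}

Take a tree of width at most $w=w(G)$ for $\cC$, rooted so that every vertex has at most two children. While at least $d$ leaves remain, choose a lowest vertex with at least $d/2$ remaining leaves below it. It has fewer than $d$ such leaves. Cut the edge above it. After at most $2L/d$ cuts, the coordinates are partitioned into parts of size smaller than $d$.

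For each cut edge, let $B$ be the set of all coordinates below it in the original tree, and impose the condition $x_B\in\cC$. By remark 1, these conditions define a subspace of $\cC$ of codimension at most $2wL/d$. For a word $x$ in this subspace, the restriction to any part is a sum of some of the words $x$ and $x_B$. It is therefore a codeword of weight smaller than $d$, so it vanishes. The subspace is thus zero, and $L/2\leq2wL/d$. Together with \eqref{dlarge}, this gives $w\geq d/4\geq2^{1/(2\delta)-3}$.

\begin{thebibliography}{99}
\footnotesize
\bibitem{arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{AT} E. Ar{\i}kan and E. Telatar, ``On the rate of channel polarization,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{KSU} S. B. Korada, E. \c{S}a\c{s}o\u{g}lu, and R. Urbanke, ``Polar codes: Characterization of exponent, bounds, and constructions,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010. Statements are numbered as in arXiv:0901.0536.
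\bibitem{nasser} R. Nasser, ``Ergodic theory meets polarization. II: A foundation of polarization theory,'' arXiv:1406.2949.
\bibitem{presman} N. Presman, O. Shapira, S. Litsyn, T. Etzion, and A. Vardy, ``Binary polarization kernels from code decompositions,'' arXiv:1410.8433.
\bibitem{trifonov} P. Trifonov, ``Recursive trellis processing of large polarization kernels,'' arXiv:2101.08081.
\bibitem{trofimiuk} G. Trofimiuk, ``A search method for large polarization kernels,'' arXiv:2101.10269.
\bibitem{ferris} A. J. Ferris, C. Hirche, and D. Poulin, ``Convolutional polar codes,'' arXiv preprint, 2017.
\bibitem{morozov} R. Morozov, ``Convolutional polar kernels,'' arXiv:2008.11611.
\bibitem{QW} T. Qi and J. Wang, ``Polarization decomposition and its applications,'' arXiv:2505.01152.
\bibitem{ETV} T. Etzion, A. Trachtenberg, and A. Vardy, ``Which codes have cycle-free Tanner graphs?'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
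\bibitem{kashyap2} N. Kashyap, ``Constraint complexity of realizations of linear codes on arbitrary graphs,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{forney} G. D. Forney, Jr., ``Codes on graphs: Normal realizations,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, 2001.
\bibitem{kashyap1} N. Kashyap, ``On minimal tree realizations of linear codes,'' arXiv:0711.1383.
\bibitem{oxley} J. Oxley, \emph{Matroid Theory}, 2nd ed. Oxford University Press, 2011.
\bibitem{tutte} W. T. Tutte, ``A homotopy theorem for matroids, I, II,'' \emph{Trans. Amer. Math. Soc.}, vol. 88, 1958.
\bibitem{rockafellar} R. T. Rockafellar, ``The elementary vectors of a subspace of $R^N$,'' in \emph{Combinatorial Mathematics and Its Applications}. University of North Carolina Press, 1969.
\bibitem{duffin} R. J. Duffin, ``The extremal length of a network,'' \emph{J. Math. Anal. Appl.}, vol. 5, 1962.
\bibitem{koutsoupias} E. Koutsoupias, ``Improvements on Khrapchenko's theorem,'' \emph{Theoret. Comput. Sci.}, vol. 116, 1993.
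\bibitem{HdlH} U. Haagerup and P. de la Harpe, ``The numerical radius of a nilpotent operator on a Hilbert space,'' \emph{Proc. Amer. Math. Soc.}, vol. 115, 1992.
\bibitem{bodlaender} H. L. Bodlaender, ``NC-algorithms for graphs with small treewidth,'' in \emph{Proc. Graph-Theoretic Concepts in Computer Science}, 1988.
\bibitem{mori} R. Mori and T. Tanaka, ``Source and channel polarization over finite fields and Reed--Solomon matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{HU} S. H. Hassani and R. Urbanke, ``Universal polar codes,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{bakshi} M. Bakshi, S. Jaggi, and M. Effros, ``Concatenated polar codes,'' in \emph{Proc. IEEE ISIT}, 2010.
\bibitem{LV} A. Lafourcade and A. Vardy, ``Asymptotically good codes have infinite trellis complexity,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, 1995.
\end{thebibliography}

\end{document}
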